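# Slow Shrinking Can Hurt: Asymptotically Sharp Limits of Sparse Recovery via Adaptive Hard-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Jin and Zhang recover an $s$-sparse vector by gradient steps followed by hard-thresholding, with a threshold that shrinks by a factor $q$ per iteration. Slower shrinking looks safer. We show that its worst-case guarantee is in fact weaker. Consider noiseless measurements, a large initial threshold, and a step no longer than the inverse of the largest sparse eigenvalue. Let $\delta$ be the restricted isometry constant and $\kappa=1/(1-\delta)$. We ask at which order the isometry must hold to guarantee recovery. For $q<\delta$, no order suffices. For $q=\delta$, the answer is $(1+o(1))\kappa s$ as $\kappa\to\infty$, and the error decays as $\delta^t$. For slow schedules it is $(4+o(1))\kappa s$, where $q\to1$, $\kappa\to\infty$ and $s\to\infty$ in turn. Our main example is a design on which $q=\delta$ recovers every vector with almost $4s$ non-zeros, while every sufficiently slow geometric schedule fails on an $s$-sparse target. Without the step condition, our upper bounds at most double.

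## 1 INTRODUCTION

Many sparse recovery algorithms start with a strong regularizer and weaken it gradually. Lin, Jin and Zhang (2014) study a simple non-convex method of this kind. Their adaptive capped concave quadratic (ACCQ) regularizer turns each iteration into one gradient step followed by hard-thresholding, and the threshold decreases geometrically with ratio $q$.

Their guarantee assumes the restricted isometry property (R.I.P.) with $\delta_{2s}<1/6$, and its convergence rate is of order $\sqrt{\delta_{2s}}$. Their oracle property also needs $s\delta_{2s}$ to be small. They expect that both conditions can be relaxed, and they recommend $0.9\le q<1$ in practice.

In this work we determine how far these guarantees can be improved. The rate can be improved to exactly the R.I.P. constant $\delta$, and any faster schedule can diverge. Every $\delta<1$ can be handled if the R.I.P. holds at an order proportional to $\kappa s$, where $\kappa=1/(1-\delta)$.

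The constant of proportionality depends on $q$ in an unexpected direction. For noiseless measurements and the usual safe step size, it is asymptotically $1$ at the fastest admissible schedule and $4$ for slow schedules. The second value comes from a multiscale design in which each true entry, while being recovered, brings in almost $4\kappa$ false entries that never leave.

Section 2 discusses earlier work. Section 3 states the results and proves the upper bounds. Section 4 gives the constructions, and Section 5 lists open questions.

## 2 RELATED WORK

Continuation with geometric convergence was analyzed by Xiao and Zhang (2013) for the $\ell_1$ norm and by Wang et al. (2014) for concave regularizers. For hard-thresholding with a shrinking threshold, the closest results are those of Jiao et al. (2017) and Ndaoud (2020). The former assume mutual coherence below $1/(2s)$. The latter obtains oracle rates and support recovery under a small R.I.P. constant, with $q$ at least of order $\sqrt\delta$. Both conditions only bound $q$ from below. We know of no earlier result showing that slower shrinking requires a stronger assumption on the design.

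A second line of work keeps a fixed number of entries. Keeping $s$ entries gives the contraction factor $1.618\,\delta_{3s}$ (Zhao and Luo, 2020), through a tight projection bound (Shen and Li, 2018). For general losses with condition number $\kappa$, keeping $O(\kappa^2s)$ entries suffices (Jain et al., 2014), and this order is necessary from arbitrary starting points (Liu and Barber, 2020). Other shrinkage rules (Liu and Barber, 2020) and adaptive regularization (Axiotis and Sviridenko, 2022) reduce it to $O(\kappa s)$. Lin, Mirrokni and Woodruff (2026) give conditional hardness for smaller powers of $\kappa$. These condition-number results concern a more general problem than recovery. For recovery we obtain linear dependence, with sharp constants, for plain hard-thresholding.

Sharp R.I.P. conditions are known for basis pursuit (Cai and Zhang, 2014). Lower bounds of order $\kappa s$ are known for orthogonal matching pursuit (Somani et al., 2018), and our Theorem 2 is in that spirit. Our upper bound uses a discounted version of the two-step energy of symmetric neural networks (Goles-Chacc et al., 1985; Marcus and Westervelt, 1989).

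## 3 LIMITS OF SPARSE RECOVERY BY ADAPTIVE HARD-THRESHOLDING

### 3.1 BACKGROUNDS AND NOTATIONS

Let $A$ be an $n\times d$ design and let the target $\mathbf x_*$ have support $S$, with $|S|\le s$. Except in Theorem 5, $\mathbf y=A\mathbf x_*$. Write
$$L(\mathbf x)=\tfrac1{2n}\|\mathbf y-A\mathbf x\|^2,\qquad H=\tfrac1nA^\top A,\qquad E=I-H,$$
where $\|\cdot\|$ is the $\ell_2$ norm. Every positive semidefinite $H$ arises from some design, so our examples specify only $H$.

**Definition 1.** The R.I.P. constant $\delta_K$ is the least number such that $|\mathbf e^\top E\mathbf e|\le\delta_K\|\mathbf e\|^2$ for all $K$-sparse $\mathbf e$. The design is *$K$-safe* if $\mathbf e^\top H\mathbf e\le\|\mathbf e\|^2$ for all $2K$-sparse $\mathbf e$.

Any design becomes $K$-safe after rescaling. This amounts to taking the step size to be the inverse of the largest $2K$-sparse eigenvalue. Then $1/(1-\delta_K)$ is the restricted condition number.

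Throughout, $0<\delta<1$ and $\kappa=1/(1-\delta)$. Subscripts on bold letters denote time, and $x_i$ or $[\mathbf x]_i$ denotes an entry.

### 3.2 PROXIMAL GRADIENT DESCENT WITH THE ACCQ REGULARIZER

Up to a shift of the time index, the algorithm of Lin, Jin and Zhang sets $\mathbf x_0=0$ and iterates
$$\hat{\mathbf x}_t=\mathbf x_{t-1}-\nabla L(\mathbf x_{t-1}),\qquad[\mathbf x_t]_i=[\hat{\mathbf x}_t]_i\,\mathbb 1\{|[\hat{\mathbf x}_t]_i|\ge\tau_t\},\qquad\tau_t=Rq^t+\theta.\tag{1}$$
Without noise we take $\theta=0$. We always assume $R>\|A^\top\mathbf y/n\|_\infty$. Then (1) also holds for all $t\le0$, with $\mathbf x_t=0$.

Let $\mathbf e_t=\mathbf x_t-\mathbf x_*$, so that $\hat{\mathbf x}_t=\mathbf x_*+E\mathbf e_{t-1}$. The *false entries* are $F_t=\operatorname{supp}(\mathbf x_t)\setminus S$, and $k_t=|F_t|$.

### 3.3 MAIN THEORETICAL RESULTS

We begin with the upper bound. Define
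$$\Phi=\frac{2(1+q)^2(1-\delta^2)}{(2-q^2-\delta^2)^2}.$$
This increases from $\kappa-\frac12$ at $q=\delta$ to $8\kappa/(1+\delta)$ at $q=1$.

**Theorem 1.** *Let $\delta_K\le\delta\le q<1$.*

*(a) If $K>s+2\Phi s$, then $k_{t-1}+k_t\le2\Phi s$ for all $t$.*

*(b) If the design is $K$-safe and $K>s+\Phi s$, then $k_t\le\Phi s$ for all $t$.*

*In both cases, $\|\mathbf x_t-\mathbf x_*\|\le\frac{2s}{1-q}Rq^t$.*

For $q=\delta$ this is the worst-case rate of the same gradient iteration when $S$ is known. The next two theorems show that (b) is asymptotically sharp at both ends of the range of $q$. Their designs satisfy $H\preceq I$, so they are safe at every order.

**Theorem 2.** *Let $0<\varepsilon<1$ and let $\delta$ be close enough to $1$, depending on $\varepsilon$. For every $s$ there are an $s$-sparse target and a design with $H\preceq I$ and $\delta_K\le\delta$, where $K=\lfloor(1-\varepsilon)\kappa s\rfloor$, such that for every $q\in[\delta,1)$ iteration (1) never selects an entry of $S$.*

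**Theorem 3 (Slow schedules).** *For every $0<\varepsilon<1$ and $s\ge s_0(\varepsilon)$ there is $\nu>0$ with the following property. For every $\delta\in[1-\nu,1)$ there are an $s$-sparse target and a design with*
$$H\preceq I,\qquad\delta_K\le\delta,\qquad K=\lfloor(4-\varepsilon)\kappa s\rfloor,$$
*such that for every $q\in[1-\nu/\kappa,1)$ iteration (1) converges to a vector that misses an entry of $S$ and has at least $K$ false entries.*

We may take $\nu<\varepsilon/3$. Then Theorem 1(b) shows that, on this same design, $q=\delta$ recovers **every** vector with at most $(4-2\varepsilon)s$ non-zeros.

To treat faster schedules, we allow any odd thresholding rule with $(u-\tau)_+\le\mathcal T_\tau(u)\le u$ for $u\ge0$ and $\mathcal T_\tau(u)=0$ for $|u|<\tau$. One example is the rule of the minimax concave penalty (MCP),
$$\mathcal T_\tau(u)=\min\{u,(1+1/\alpha)(u-\tau)_+\}\qquad(u\ge0).$$
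Its *proximal projection gap*, in the sense of Lin, Jin and Zhang, is $\alpha\tau$. Soft-thresholding is the case $\alpha=\infty$.

**Theorem 4.** *Fix $s$, $K$, $\delta$ and $R$. In each case below there are an $s$-sparse target and a $K$-safe design with $\delta_K\le\delta$ such that $\|\mathbf x_t\|\to\infty$.*

*(a) $q<\delta$, and any of these rules is used.*

*(b) $q=\delta$, and MCP is used with $\alpha\ge2\kappa\delta^{-h}$ for an integer $h\ge\max\{2,100K/s\}$.*

Let $K_*(s,\delta,q)$ be the least $K$ such that (1) converges to every $s$-sparse target on every $K$-safe design with $\delta_K\le\delta$. Theorems 1–4 give the following.

**Corollary 1.** *For $q<\delta$, $K_*=\infty$. Moreover,*
$$\lim_{\delta\to1}\frac{K_*(s,\delta,\delta)}{\kappa s}=1\ \text{ for every }s,\qquad\lim_{s\to\infty}\lim_{\delta\to1}\lim_{q\to1}\frac{K_*(s,\delta,q)}{\kappa s}=4,$$
*where the two inner limits may be read as upper or lower limits.*

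**Remark 1** Theorem 4(b) gives a computational cost for the gap. At the rate $q=\delta$, the order needed by MCP grows at least logarithmically in $\alpha$, and no order suffices for soft-thresholding.

Finally, nearly the same rate is available with noise. Let $\mathbf x_o$ be the least squares estimate supported on $S$.

**Theorem 5.** *Let $0<\varepsilon,q<1$ and $\delta_K\le(1-\varepsilon)q$, where $K>s+(1+\varepsilon)\frac{1+q}{1-q}s$. There is $\eta=\eta(\varepsilon,q)>0$ such that the following holds for any $\mathbf y$ and $\theta>0$. If $\|\nabla L(\mathbf x_o)\|_\infty\le\eta\theta$ and $\min_{i\in S}|[\mathbf x_o]_i|\ge\theta/\eta$, then*
$$\|\mathbf x_t-\mathbf x_o\|\le2\sqrt s\,Rq^t/\varepsilon.$$
*In particular, $\operatorname{supp}(\mathbf x_t)=S$ once this bound is below $\theta$.*

**Remark 2** For independent $N(0,\sigma^2)$ noise, a union bound gives both hypotheses with probability at least $1-1/d$ when $\theta=C\sigma\sqrt{\log d/n}$ and $\min_{i\in S}|[\mathbf x_*]_i|\ge C\theta$, with $C=C(\varepsilon,q)$. No bound on $s\delta$ is needed.

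### 3.4 PROOFS OF THE UPPER BOUNDS

For $0<p\le1$ define an energy and a gain for each entry:
$$Q_t(p)=\frac{p^2\|\mathbf e_{t-1}\|^2+\|\mathbf e_t\|^2-2\mathbf e_t^\top E\mathbf e_{t-1}}{\tau_t^2},$$
$$\Gamma_{t,i}=\frac{[\mathbf e_t-E\mathbf e_{t-1}]_i^2-[p^2\mathbf e_{t-2}-E\mathbf e_{t-1}]_i^2}{\tau_t^2}.$$
Since $E$ is symmetric, expanding the squares gives, for any sequence of vectors,
$$Q_t(p)-(p\tau_{t-1}/\tau_t)^2Q_{t-1}(p)=\sum_i\Gamma_{t,i}.\tag{2}$$
All terms decay geometrically as $t\to-\infty$.

For $i\notin S$, put $\chi_t=\mathbb 1\{i\in F_t\}$. Hard-thresholding minimizes $(x-\hat x)^2/\tau^2+\mathbb 1\{x\ne0\}$. Comparing with $x=p^2[\mathbf x_{t-2}]_i$ gives
$$\Gamma_{t,i}\le\chi_{t-2}-\chi_t.\tag{3}$$
So each false entry costs one unit of energy. The next lemma limits what a true entry can supply over the whole run.

**Lemma 1.** *Let $i\in S$ and $b_t=(1-p^2)|[\mathbf x_*]_i|/\tau_t$. Then, for every $T$,*
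$$\sum_{t\le T}\Gamma_{t,i}\le\sum_t(2b_t-b_t^2)_+.$$
*The right side is zero for $p=1$, and at most $\frac{1+q}{1-q}$ for $\theta=0$.*

*Proof.* By symmetry assume $\beta=[\mathbf x_*]_i>0$, and drop the index $i$. We have $\Gamma_t=2w_t\Delta_t-\Delta_t^2$, where
$$w_t=(x_t-\hat x_t)/\tau_t,\qquad\Delta_t=(e_t-p^2e_{t-2})/\tau_t.$$
Call $t$ a *miss* if $x_t=0$. At a miss, $|w_t|<1$, so $\Gamma_t\le2|\Delta_t|-\Delta_t^2\le1$. At other times $\Gamma_t=-\Delta_t^2$.

Cut each parity class of times after every miss. A final piece without a miss has non-positive gain. Every other piece has the form $t_1,t_1+2,\dots,t_2$, where $t_1-2$ and $t_2$ are consecutive misses in the class. We show that its gain is at most $2b-b^2$, where $b=b_{t_1}$.

Suppose $b\le1$. If $t_2=t_1$, then $\Delta_{t_1}=-b$ and the bound holds. Otherwise $|\Delta_{t_1}|=|x_{t_1}/\tau_{t_1}-b|\ge1-b$, and the gain is at most $1-(1-b)^2$.

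Suppose $b>1$. Since $e_{t_1-2}=e_{t_2}=-\beta$, telescoping over the piece gives
$$\sum p^{-t}(e_t-p^2e_{t-2})=-(1-p^2)\beta\sum p^{-t}.$$
Hence $|\Delta_t|\ge b_t\ge b$ for some $t$ in the piece. The gain is at most $2b-b^2$ if $t=t_2$, and at most $1-b^2\le2b-b^2$ otherwise.

Different pieces start at different times, which proves the inequality. For $\theta=0$, the values $b_t<2$ are $b,bq,bq^2,\dots$ for some $b$. They contribute
$$\frac{2b}{1-q}-\frac{b^2}{1-q^2}\le\frac{1+q}{1-q}.\qquad\square$$

*Proof of Theorem 1.* Suppose the claimed sparsity bound first fails at time $T$. Reset entries of $\mathbf x_T$ in $F_T\setminus F_{T-2}$ to zero until the bounded quantity equals the least integer above its bound. This is possible because the bound held earlier. Identity (2) still holds. So does (3), since both sides vanish for a reset entry.

In case (a), $|S\cup F_{t-1}\cup F_t|\le K$ for all $t\le T$. Thus $|\mathbf e_t^\top E\mathbf e_{t-1}|\le\delta\|\mathbf e_t\|\|\mathbf e_{t-1}\|$, and $Q_t(\delta)\ge0$.

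In case (b), each $\mathbf e_t$ is $K$-sparse and $E$ is non-negative on $2K$-sparse vectors. Hence
$$2\mathbf e_t^\top E\mathbf e_{t-1}\le\delta^{-1}\mathbf e_t^\top E\mathbf e_t+\delta\,\mathbf e_{t-1}^\top E\mathbf e_{t-1}\le\|\mathbf e_t\|^2+\delta\,\mathbf e_{t-1}^\top E\mathbf e_{t-1}.$$
Choose $D\subseteq F_t\setminus F_{t-1}$ of size $(k_t-k_{t-1})_+$. The restriction $B$ of $\delta I-E$ to $S\cup F_{t-1}\cup D$ satisfies $0\preceq B\preceq\delta I$. Therefore
$$\tau_t^2Q_t(\delta)\ge\delta\,\mathbf e_{t-1}^\top B\mathbf e_{t-1}\ge\|B\mathbf e_{t-1}\|^2\ge\|[E\mathbf e_{t-1}]_D\|^2\ge\tau_t^2(k_t-k_{t-1})_+.$$

In both cases, $Z:=Q_T(\delta)+k_{T-1}+k_T>2\Phi s$. Put $X(p)=\sum_{t<T}Q_t(p)$. Summing (2) and using (3) and Lemma 1 gives
$$Z\le\frac{1-q^2}{q^2}X(1),\qquad Z+\frac{q^2-p^2}{q^2}X(p)\le\frac{1+q}{1-q}s\quad(\delta\le p\le q).$$
The function $X$ is affine in $p^2$, and $X(\delta)\ge0$. So $X(p)\ge\frac{p^2-\delta^2}{1-\delta^2}X(1)$. Taking $p^2=(q^2+\delta^2)/2$ yields
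$$Z\left(1+\frac{(q^2-\delta^2)^2}{4(1-q^2)(1-\delta^2)}\right)\le\frac{1+q}{1-q}s.$$
This says $Z\le2\Phi s$, a contradiction.

We now know that $Q_t(\delta)\ge0$ for all $t$. Equivalently,
$$\|\mathbf e_t\|^2\le\delta^2\|\mathbf e_{t-1}\|^2+2\mathbf e_t^\top(\mathbf x_t-\hat{\mathbf x}_t).$$
With $V_t=\|\mathbf e_t\|/\tau_t$, this gives $V_t^2\le V_{t-1}^2+2\sum_i|[\mathbf x_*]_i|/\tau_t$, where the sum is over true entries missed at time $t$. Fix $T$ and let $V=\sup_{t\le T}V_t$. Each term of the sum is at most $V$, and for fixed $i$ the terms belong to a geometric sequence. Summing over $t$ gives $V^2\le2sV/(1-q)$. $\square$

*Proof of Theorem 5.* Put $\mathbf e_t=\mathbf x_t-\mathbf x_o$ and $\boldsymbol\xi=-\nabla L(\mathbf x_o)$. Then $\hat{\mathbf x}_t=\mathbf x_o+E\mathbf e_{t-1}+\boldsymbol\xi$, and $\boldsymbol\xi$ vanishes on $S$. Let $G=\frac{1+q}{1-q}$. Suppose $k_{T-1}+k_T>(1+\varepsilon)Gs$ for a first time $T$, and reset entries as above.

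For $t\le T$, the entries of $\mathbf e_t-E\mathbf e_{t-1}$ are bounded by $\eta|[\mathbf e_t]_i|$ on $F_t$ and by $Rq^t+\eta|[\mathbf e_t]_i|$ on $S$. Thus
$$(1-\eta)\|\mathbf e_t\|\le(1-\varepsilon)q\|\mathbf e_{t-1}\|+\sqrt sRq^t.$$
For $\eta\le\varepsilon/2$ this proves the error bound up to time $T$. It also gives $k_t\le4s(Rq^t/\varepsilon\tau_t)^2$. It remains to rule out $T$.

Take $p=q$. Checking the four values of $(\chi_{t-2},\chi_t)$ shows that (3) holds with the extra term $3(\chi_{t-2}+\chi_t)\eta\theta/\tau_t$. These terms total $O_{\varepsilon,q}(\eta s)$, because $\sum_t\theta(Rq^t)^2/\tau_t^3\le2/(1-q)$.

Lemma 1 applies with $\mathbf x_o$ in place of $\mathbf x_*$. When $b_t<2$ we have $\theta/\tau_t=O_q(\eta)$, so $q\le b_{t-1}/b_t\le q+O_q(\eta)$. Each true entry therefore gains at most $G+O_q(\eta)$.

Finally, $q\tau_{t-1}\le\tau_t$ and $Q_t(q)\ge0$. Summing (2) gives $k_{T-1}+k_T\le(G+O_{\varepsilon,q}(\eta))s$, a contradiction for small $\eta$. $\square$

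## 4 CONSTRUCTIONS

In Sections 4.1 and 4.2 we define a quadratic form $W$ and set $\mathbf e^\top H\mathbf e=cW(\mathbf e)$, where $1/c$ is the largest eigenvalue of $W$. Thus $H\preceq I$.

### 4.1 A TARGET WITH ONE SCALE: PROOF OF THEOREM 2

Let $m=1-\delta$, $\lambda=1-\varepsilon/8$ and $\mathbf x_*=\mathbf 1_S$, with $|S|=s$. Implied constants depend only on $\varepsilon$. Index the entries outside $S$ by the integers $j\in[\varepsilon s/(8m),\,8s/(\varepsilon m)]$. Put $\ell=-\sum_{i\in S}e_i$ and
$$W(\mathbf e)=\sum_{i\in S}e_i^2-\frac{\ell^2}s+\sum_j\Big(e_j-\frac{\lambda\ell}j\Big)^2.$$
Since $\sum_j(\lambda\ell/j)^2=O(m)\,\ell^2/s$, we have $c\le1$, $c=1-O(m)$ and $\|\mathbf e\|^2\le(1+O(m))\ell^2/s+2W$.

For $K$-sparse $\mathbf e$, the terms with $e_j=0$ give
$$W\ge\lambda^2\frac{m\ell^2}s\Big(\frac1{1-7\varepsilon/8}-\frac\varepsilon8-O(m)\Big)\ge\Big(1+\frac\varepsilon4\Big)\frac{m\ell^2}s.$$
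Hence $m\|\mathbf e\|^2\le cW$ for small $m$, and $\delta_K\le\delta$.

While the true entries are zero, entry $j$ is updated by thresholding $(1-c)x_j+c\lambda s/j$. It enters when $c\lambda s/j\ge\tau_t$ and then stays. From that step on, its distance to $\lambda s/j$ shrinks by the factor $1-c$ per step.

At the next step, each true entry takes the following value before thresholding:
$$\phi_t=c\sum_j\frac\lambda j\Big(\frac{\lambda s}j-[\mathbf x_t]_j\Big)\ge0.$$
Entries that have entered contribute at most $(1-c)\phi_{t-1}$. The others have $j>c\lambda s/\tau_t$ and contribute at most $(\lambda+O(m))\tau_t$. So $\phi_{t-1}<\tau_t$ implies
$$\phi_t\le(\lambda+O(m))\tau_t<\delta\tau_t\le\tau_{t+1}.$$
The assumption on $R$ starts this induction at $t=0$. No true entry is ever selected. $\square$

### 4.2 A TARGET WITH MANY SCALES: PROOF OF THEOREM 3

The true entries now decay geometrically, and each has its own group of false columns. Until a group is selected, it transfers about half of its entry's gradient to the smaller true entries. This delays the entry until the threshold is half as large, which leaves four times as much energy to pay for false entries. One further true entry, numbered $0$, is never found.

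**The design.** Fix $\lambda=\sqrt{4-\varepsilon/8}$ and $\frac12<g<g_+<\frac1\lambda$. For $r<1$ put
$$\rho=\frac{1-r}{r^3},\qquad\omega=\frac{1-r}8,\qquad M=\Big\lceil\frac{128}\varepsilon\Big\rceil,\qquad\omega_i=\omega\Big(1+(1-r)\frac{i\bmod M}M\Big).$$
Let $N=s-1$ and $S=\{0,\dots,N\}$. Set $[\mathbf x_*]_0=r^{N-2}/\omega$. For $1\le i\le N$, set
$$[\mathbf x_*]_i=r^i,\qquad\ell_i(\mathbf e)=e_i-\rho\sum_{k=i+2}^Ne_k-\omega_ie_0.$$
The identity
$$\rho\sum_{k=u+1}^Nr^k+r^{N-2}=r^{u-2}\qquad(u\le N)\tag{4}$$
shows that $\ell_i(-\mathbf x_*)=\mu_ir^i$ with $0<\mu_i\le3(1-r)/r^2$. Put $\Lambda_i=1+(1-g)/\mu_i$.

Choose $r$ close enough to $1$, depending only on $\varepsilon$, that $\Lambda_i\mu_i\le\frac12$, $\lambda^2/\Lambda_i\le\varepsilon/16$, and
$$g_0:=\max\Big\{\frac12,\ gr,\ gr^2+\rho,\ \rho+\frac{(1-g)r\rho}{1-r}\Big\}<g.$$
This is possible because $g>\frac12$. The third term is below $g$ when $r^{-3}<g(1+r)$, and the fourth tends to $1-g$. Fix $g_-\in(g_0,g)$.

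Let $m=(1+\varepsilon/16)(1-\delta)$. Group $i$ consists of entries $ij$ outside $S$, indexed by the integers $j$ with $\lambda^2/\Lambda_i<mj\le\lambda^2$. For small $m$, its size lies between $(4-\varepsilon/4)/m$ and $4/m$. Define
$$W(\mathbf e)=m\sum_{i=1}^Ne_i^2+\sum_{i,j}\Big(e_{ij}-\frac{\lambda\ell_i(\mathbf e)}j\Big)^2.\tag{5}$$

Below, implied constants depend only on $\varepsilon$ and $s$. Given $s$, we choose a small tolerance $\eta$ and then a much smaller $\nu$. Note that $m\le2\nu$ and $1-q\le\nu m$. Since
$$\sum_{i,j}(\lambda\ell_i/j)^2=O(m)\sum_{i\in S}e_i^2,\tag{6}$$
we again have $c\le1$ and $c=1-O(m)$.

**Restricted isometry.** For $s\ge s_0(\varepsilon)$ we have $K\le(4-\varepsilon/2)N/m$. A $K$-sparse $\mathbf e$ therefore has at least $\varepsilon N/(4m)$ zeros outside $S$.

Call a group *deficient* if it contains at least $\varepsilon/(8m)$ zeros. At least $\varepsilon N/32$ groups are deficient. Each of them contributes at least $\varepsilon m\ell_i^2/32$ to $W$, because $\lambda/j\ge m/2$.

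Divide the groups into blocks according to $\lfloor i/M\rfloor$. There are at most $N/M+1\le\varepsilon N/64$ blocks. So at least $\varepsilon N/(64M)$ blocks contain two deficient groups $i<i'$. For such a pair, $\omega_{i'}-\omega_i\ge\omega(1-r)/M$ and
$$(\omega_{i'}-\omega_i)e_0=\ell_i-\ell_{i'}-e_i+e_{i'}+\rho\sum_{k=i+2}^{\min(i'+1,N)}e_k.$$
Square this identity, apply Cauchy–Schwarz, and sum over one pair per block. Each $e_k$ occurs for at most two blocks. We obtain $me_0^2\le C_\varepsilon W/N$, where $C_\varepsilon$ does not depend on $N$. Together with (5) and (6), this gives
$$m\|\mathbf e\|^2\le\big(1+C_\varepsilon/N+O(m)\big)\,\mathbf e^\top H\mathbf e.$$
The factor is at most $1+\varepsilon/16$ for large $s_0$ and small $m$. Hence $\delta_K\le\delta$.

**Eliminating the false entries.** Write $\psi_t=\tau_t/m$. Since $\|H\mathbf x_*\|_\infty=O(m)$, the iterates are zero until $\psi_t=O(1)$, and we need only consider later times. Define
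$$T_i=\operatorname{sgn}(\ell_i)\big(\min\{\Lambda_i|\ell_i|,\lambda\psi\}-|\ell_i|\big)_+,$$
$$\phi_0=\sum_{k=1}^N\omega_kT_k,\qquad\phi_i=-e_i-T_i+\rho\sum_{k=1}^{i-2}T_k\quad(1\le i\le N).$$

**Lemma 2.** *Suppose the true entries are bounded by $2$ up to time $t$, and $\psi_t\ge g_-r^N$. Then*
$$[\hat{\mathbf x}_t]_{ij}=\lambda\ell_i(\mathbf e_t)/j+O(m^2),\qquad[\hat{\mathbf x}_{t+1}]_i=[\mathbf x_t]_i+m\phi_i+O(m^2)\quad(i\in S),$$
*where $\phi_i$ is evaluated at $\mathbf e_t$ and $\psi=\psi_{t+1}$.*

*Proof.* The exact update is
$$[\hat{\mathbf x}_t]_{ij}=(1-c)[\mathbf x_{t-1}]_{ij}+c\lambda\ell_i(\mathbf e_{t-1})/j.\tag{7}$$
By induction the false entries are $O(m)$. Hence the gradient on $S$ is $O(m)$, and true entries move by $O(m)$ per step. This proves the first formula.

Also $\tau_t=m\psi+O(m^2)$. So, with $O(1)$ exceptions, entry $ij$ is zero exactly when $mj>\lambda|\ell_i|/\psi$. In the sum below, each exception contributes $O(m^2)$, and the non-zero entries together contribute $O(m^2)$. Summing $j^{-2}$ over the remaining indices gives
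$$\sum_j\frac\lambda j\Big(\frac{\lambda\ell_i}j-[\mathbf x_t]_{ij}\Big)=m\lambda^2\ell_i\Big(\frac1{\max\{\lambda^2/\Lambda_i,\ \lambda|\ell_i|/\psi\}}-\frac1{\lambda^2}\Big)_++O(m^2).$$
The right side is $mT_i+O(m^2)$. Differentiating (5) gives the second formula. $\square$

**The stages.** For $1\le u\le N$, stage $u$ consists of the times with $g_-r^u<\psi_t\le g_-r^{u-1}$. The upper limit is omitted for $u=1$. We claim that throughout stage $u$:

1. $|e_i|\le\eta$ for $1\le i<u$;
2. $x_i=0$ for $i=0$ and for $u<i\le N$;
3. $0\le x_u\le r^u+\eta$, and $x_u=0$ unless $\psi_t\le g_+r^u$.

We also claim that $|e_u|\le\eta$ at the end of the stage. The last iterate then satisfies 1–3 for $u+1$. So assume that $\mathbf x_t$ satisfies 1–3 and that $t+1$ lies in stage $u$.

We first evaluate the $T_i$. For $i<u$, (4) gives $\ell_i\ge r^{u-2}-O(\eta)>\lambda\psi$, so $T_i=0$. For $i\ge u$ we have $\ell_i=\mu_ir^i+x_i$. If $x_i=0$, then $\Lambda_i\ell_i\le r^u/2<\lambda\psi$, so $T_i=(1-g)r^i$. If $x_u>0$, then
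$$0\le T_u\le(\lambda g_+r^u-x_u)_+.\tag{8}$$
In either case $0\le T_u\le r^u$.

*Property 1.* For $1\le i<u$ we have $\phi_i=-e_i$. The new error is at most $(1-m)\eta+O(m^2)\le\eta$, and the entry stays far above the threshold.

*Property 2.* We have $0\le\phi_0\le2\omega r^u/(1-r)=r^u/4$ and $\phi_{u+1}=gr^{u+1}$. For $k\ge2$,
$$0\le\frac{\phi_{u+k}}{r^u}\le gr^k+\rho\Big(1+(1-g)\frac{r-r^{k-1}}{1-r}\Big)\le g_0.$$
The last inequality holds because the expression is affine in $r^k\in[0,r^2]$ and both endpoint values occur in $g_0$. Since $g_0<g_-$ and $\psi>g_-r^u$, all these entries remain zero for small $m$.

*Property 3.* Here $\phi_u=r^u-x_u-T_u$. Take $\eta\le(1-\lambda g_+)r^N$. There are three cases.

- If $x_u=0$, then $\phi_u=gr^u$. The new entry lies in $[0,2m]$. It is zero if $\psi>g_+r^u$ and positive if $\psi\le\frac12(g+g_-)r^u$.
- If $0<x_u<r^u-\eta$, then (8) gives $\eta\le\phi_u\le1$. The entry grows by an amount between $m\eta/2$ and $2m$, so it survives thresholding.
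- If $|e_u|\le\eta$, then $T_u=0$, and the argument for Property 1 applies.

Thus $|e_u|\le\eta$ after at most $2/(m\eta)+2$ steps in the window $g_-r^u<\psi_t\le\frac12(g+g_-)r^u$. This window lies in stage $u$ and contains $\Omega(1/(\nu m))$ steps. For small $\nu$ the claims follow.

**The limit.** Let $t_0$ be the last time of stage $N$. Then $x_0=0$ and $|e_i|\le\eta$ for $1\le i\le N$. Also
$$\ell_i\ge r^{N-2}-O(\eta)>r^{N-1},\qquad\lambda\psi_{t_0}<r^N.\tag{9}$$
By Lemma 2, all entries outside $S$ are positive, and $L(\mathbf x_{t_0})=O(m\eta^2)$.

Consider gradient descent from $\mathbf x_{t_0}$ on the subspace $\{x_0=0\}$, without thresholding. By (5) and (6), the Hessian on this subspace has spectrum in $[m/2,1]$. The minimum of $L$ there is zero. It is attained at the vector $\bar{\mathbf x}$ with
$$\bar x_0=0,\qquad\bar x_i=r^i,\qquad\bar x_{ij}=\lambda\omega_i[\mathbf x_*]_0/j.$$
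So $\sqrt{L(\mathbf x_t)}=O(\eta\sqrt m)(1-m/2)^{t-t_0}$ along this descent. We check that (1) follows it exactly.

- For $1\le i\le N$, (5) gives $e_i=O(\eta)$. These entries stay above the threshold, and (9) persists.
- By (7) and (9), each false entry is a convex combination of two numbers that are at least the current threshold.
- Since $H_{00}=O(m)$, entry $0$ receives
$$|\partial_0L(\mathbf x_t)|\le\sqrt{2H_{00}L(\mathbf x_t)}=O(\eta m)(1-m/2)^{t-t_0}.$$
This is below $\tau_{t+1}$ for small $\eta$, because $\tau_{t_0}>mg_-r^N$ and $q\ge1-m/2$.

Hence $\mathbf x_t\to\bar{\mathbf x}$. This vector misses entry $0$ and has at least $(4-\varepsilon/4)N/m\ge K$ false entries. $\square$

**Remark 3** The true columns in these two designs are short, but this is inessential. Replace each entry by $b$ copies, and replace $E$ by $E\otimes\mathbf 1\mathbf 1^\top/b$. The run is duplicated, the sparsity becomes $bs$, and the diagonal of $H$ lies in $[1-1/b,1]$. The isometry arguments give order $bK$ when each zero is counted with weight $1/b$ and the forms $\ell$, $\ell_i$ are applied to the means of the copies.

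### 4.3 DIVERGENT RUNS: PROOF OF THEOREM 4

Let $|S|=s$, and let there be $D$ entries outside $S$. Put $P=\sum_{i\in S}e_i/\sqrt s$ and $\Sigma=\sum_{j\notin S}e_j$. For $a\in[\delta/2,\delta)$ and $\gamma=\sqrt{\delta(\delta-a)/(8K)}$, define
$$\mathbf e^\top H\mathbf e=\sum_{i\in S}e_i^2-P^2+\Big(1-\frac\delta2\Big)\sum_{j\notin S}e_j^2+(1-a)\Big(P+\frac{\gamma\Sigma}{1-a}\Big)^2.$$
Writing $U=\sum_{j\notin S}e_j^2$, we have
$$\mathbf e^\top E\mathbf e=aP^2+\frac\delta2U-2\gamma P\Sigma-\frac{\gamma^2\Sigma^2}{1-a}.$$
For $2K$-sparse $\mathbf e$ we have $\Sigma^2\le2KU$. Hence $2\gamma|P\Sigma|\le(\delta-a)P^2+\delta U/4$ and $\gamma^2\Sigma^2/(1-a)\le\delta U/4$. It follows that $0\le\mathbf e^\top E\mathbf e\le\delta\|\mathbf e\|^2$. The design is therefore $K$-safe with $\delta_K\le\delta$, for every $D$.

Take $\mathbf x_*=\beta\mathbf 1_S$, with $\beta>0$ small compared with $R$. While there are no false entries, $\mathbf e_t=-v_t\tau_t\mathbf 1_S$ with $0\le v_t\tau_t\le\beta$, and
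$$v_t\tau_t=\beta-\mathcal T_{\tau_t}(\beta-av_{t-1}\tau_{t-1})\ge av_{t-1}\tau_{t-1}.$$
Every entry outside $S$ next receives the value $\gamma\sqrt s\,v_t\tau_t$. These entries enter together, at the latest when $\gamma\sqrt s\,v_t>q$. We show that this must happen.

In case (a), choose $a>q$. Then $v_t\ge(a/q)^tv_0$ is unbounded.

In case (b), choose $a=\delta(1-1/h)$. There are at least $h$ consecutive times with $\kappa\le\beta/\tau_t\le\alpha/2$. At these times the argument of $\mathcal T_{\tau_t}$ lies in $[\tau_t,\alpha\tau_t/2]$, where MCP subtracts at least $\tau_t/2$. So $v_t\ge(1-1/h)v_{t-1}+\frac12$. After $h$ steps $v_t\ge0.3h$, and
$$\gamma^2sv_t^2/q^2\ge0.09\,sh/(8K)>1.$$

At the time of entry, all $D$ false entries take a common value $\zeta>0$ that does not depend on $D$. As $D\to\infty$, the top eigenvalue $\Lambda$ of $H$ tends to infinity, and its unit eigenvector $\mathbf w$ approaches $\mathbf 1_{S^c}/\sqrt D$. At entry, therefore, $|\mathbf w^\top\mathbf e_t|=(1+o(1))\zeta\sqrt D$. Thresholding moves each entry by at most $R$, so
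$$|\mathbf w^\top\mathbf e_{t+1}|\ge(\Lambda-1)|\mathbf w^\top\mathbf e_t|-R\sqrt{D+s}.$$
For large $D$, this quantity at least doubles at every later step. $\square$

## 5 CONCLUSION

For adaptive hard-thresholding, the smallest admissible shrinking parameter is the R.I.P. constant itself. With noiseless measurements and a safe step, that schedule asymptotically needs the R.I.P. at order $\kappa s$, whereas slow schedules need order $4\kappa s$. These are worst-case statements and do not describe typical random designs.

Two questions remain open. We have not determined the sharp constant when $\kappa(1-q)$ stays strictly between $0$ and $1$. For designs that are not safe, our upper and lower bounds differ asymptotically by a factor of two at both ends.
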